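# The optimal ELBO for joint diffusion: max-flow, min-cut and re-noising

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint diffusion models give every token its own noise level. Papa et al. showed that one specially constructed weighting of the denoising loss is an Evidence Lower BOund (ELBO), but this weighting does not match the timestep distribution used in training. We determine the **optimal ELBO for every weighting**. Each weighting has a *capacity*, a minimum cut in the cube of noise levels. The smallest dimension-free constant for which the excess loss bounds the KL divergence is exactly the inverse capacity. It is attained by random walks that follow a maximum flow and may re-noise tokens, and no model built from the network does better. We then compute the constant for the AsyncPatch timestep sampler in closed form. It is below 2, tends to 2 as the number of patches grows, and is optimal even for scalar tokens. Independent uniform timesteps admit no finite constant. Finally, we prove a sharp trade-off between asynchrony and capacity, and show that monotone sampling paths can be arbitrarily worse than paths that re-noise.

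## 1 Introduction

In standard diffusion there is one path from noise to data. The likelihood-weighted denoising loss integrates along this path and bounds the negative log-likelihood [5]. In joint diffusion the noise level is a point of the cube $[0,1]^N$, with one coordinate per token. Sampling still follows a path, whereas training spreads its effort over the cube.

Papa et al. [1] connect the two by averaging path bounds over a family of monotone random walks. This produces explicit positive weights for which the loss is an ELBO. The weights are dictated by the walk, so the theorem gives no guarantee for the timestep samplers compared in their experiments. They also leave open which transition probabilities give the tightest bound.

We start from an arbitrary training loss and ask for the best bound it can certify, allowing any way of turning the network into a generative model. Our contributions are as follows.

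1. We prove that the optimal dimension-free constant of any weighting $\mu$ is $1/\operatorname{cap}(\mu)$, where $\operatorname{cap}(\mu)$ is a minimum cut. The weighting of [1] is one example with capacity 1. Optimal transition probabilities are proportional to a maximum flow, which answers their question in the worst-case sense.
2. We compute the exact constants of the AsyncPatch and patchwise timestep samplers, for any distribution of patch partitions and any token dimensions. The AsyncPatch timestep distribution needs no correction beyond a scalar smaller than 2. For independent timesteps no scalar suffices.
3. We show that a timestep distribution with mean spread $\bar\Delta$ has capacity at most $1-\bar\Delta$, and that AsyncPatch asymptotically meets this limit.
4. We show that re-noising is necessary for the general theorem.

## 2 Joint diffusion

Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)\sim p$ have finite second moment, with $\mathbf x_i\in\mathbb R^{d_i}$. For $\mathbf t\in[0,1]^N$, the noisy state $\mathbf z_{\mathbf t}$ has tokens $\alpha_{t_i}\mathbf x_i+\sigma_{t_i}\boldsymbol\epsilon_i$, where the $\boldsymbol\epsilon_i$ are independent standard Gaussians and $\alpha_t^2+\sigma_t^2=1$. Its law is $p_{\mathbf t}$.

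We assume that the signal-to-noise ratio $r(t)=\alpha_t^2/\sigma_t^2$ is $C^1$ on $[0,1]$, with $r'<0$ on $(0,1)$, $r(1)=0$ and $r(0)=S<\infty$. Thus $p_{\mathbf 1}$ is standard Gaussian and $p_{\mathbf 0}$ is the data at the lowest noise level. None of our optimal constants depends on $r$ or $S$. Appendix B.2 covers other endpoint conventions.

A *network* is a continuous denoiser $\hat{\mathbf x}_\theta(\mathbf z,\mathbf t)$ that is Lipschitz in $\mathbf z$, uniformly in $\mathbf t$. The exact denoiser is $\bar{\mathbf x}^p=\mathbb E[\mathbf x\mid\mathbf z_{\mathbf t}]$. A *weighting* is any family $\mu=(\mu_1,\dots,\mu_N)$ of finite nonnegative Borel measures on $[0,1]^N$. Its loss and excess loss are

$$
\mathcal L_\mu(\theta)=\sum_i\int\tfrac12|r'(t_i)|\,\mathbb E\|\mathbf x_i-\hat{\mathbf x}_{\theta,i}(\mathbf z_{\mathbf t},\mathbf t)\|^2\,\mathrm d\mu_i(\mathbf t),
$$

$$
\mathcal E_\mu(\theta)=\sum_i\int\mathcal D_i\,\mathrm d\mu_i,\qquad
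\mathcal D_i(\mathbf t)=\tfrac12|r'(t_i)|\,\mathbb E\|\bar{\mathbf x}^p_i-\hat{\mathbf x}_{\theta,i}\|^2 .
$$

By orthogonality, $\mathcal E_\mu=\mathcal L_\mu-\mathcal L^\star_\mu$, where $\mathcal L_\mu^\star$ is the loss of the exact denoiser. The integrand of $\mathcal L_\mu$ is the denoising score-matching error times the usual likelihood weight $\lambda(t_i)$, where $\lambda=|r'|/(2r(1+r))$. Training with a timestep distribution $\rho$ and this weight means taking every $\mu_i=\rho$. We then write $\mu=\rho$.

A *path* is a finite sequence of points of the cube, from $\mathbf 1$ to $\mathbf 0$, in which consecutive points are comparable coordinatewise. Its sampler starts from Gaussian noise. On a downward move it runs the reverse SDE along the straight segment. On an upward move it *re-noises* with the forward kernel. Our first result extends the standard path bound [3, 4, 5] to such paths. It is proved in Appendix A.

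**Lemma 1 (Paths with re-noising).** *Each $\mathcal D_i$ is continuous. The output law $p_\theta^\gamma$ of the sampler along a path $\gamma$ satisfies*

$$
\mathrm{KL}(p_{\mathbf 0}\|p^\gamma_\theta)\le\sum_{\text{downward moves}}\ \sum_i\int\mathcal D_i(\mathbf t)\,|\mathrm dt_i| .
$$

*For a path drawn at random beforehand, the output law satisfies the averaged bound.*

**Definition 1 (Valid constant).** A number $\kappa\in[0,\infty)$ is *valid* for $\mu$ in dimensions $(d_i)$ if some map $\theta\mapsto p_\theta$, from networks to probability measures, satisfies

$$
\mathrm{KL}(p_{\mathbf 0}\|p_\theta)\le\kappa\,\mathcal E_\mu(\theta)\qquad\text{for all }p\text{ and }\theta. \tag{1}
$$

The map may inspect the whole network at unlimited cost, but it does not see $p$.

Inequality (1) is an ELBO that is tight at the exact denoiser. It reads

$$
\mathbb E[\log p_\theta(\mathbf z_{\mathbf 0})]\ge-\kappa\,\mathcal L_\mu(\theta)+C,\qquad C=\kappa\mathcal L_\mu^\star+\mathbb E[\log p_{\mathbf 0}(\mathbf z_{\mathbf 0})].
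$$

It also gives a bound for each data point. Apply (1) to $p=\delta_{\mathbf x}$, and call the resulting loss $\mathcal L_\mu(\theta;\mathbf x)$. For any decoder, Jensen's inequality yields

$$
\log\int\operatorname{dec}(\mathbf x\mid\mathbf z)\,p_\theta(\mathrm d\mathbf z)\ \ge\ \mathbb E[\log\operatorname{dec}(\mathbf x\mid\mathbf z_{\mathbf 0})\mid\mathbf x]-\kappa\,\mathcal L_\mu(\theta;\mathbf x). \tag{2}
$$

Averaging (2) over the data gives a bound of the form in [1, Theorem 1]. We read the loss term there with a minus sign, as an ELBO requires. Our optimality statements concern (1).

**Definition 2 (Capacity).** A *test function* is an $f\in C^1([0,1]^N)$ with $f(\mathbf 0)=0$, $f(\mathbf 1)=1$ and all $\partial_if\ge0$. The capacity of $\mu$ is

$$
\operatorname{cap}(\mu)=\inf_f\ \sum_{i=1}^N\int\partial_if\,\mathrm d\mu_i .
$$

A test function is a smoothed cut separating noise from data, and the integral is the training weight that crosses it. We can now state the main result.

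**Theorem 1 (Optimal Evidence Lower BOund).** *Let $\mu$ be any weighting.*

*(i) If $\operatorname{cap}(\mu)>0$, then $1/\operatorname{cap}(\mu)$ is valid in all dimensions:*

$$
\mathrm{KL}(p_{\mathbf 0}\|p_\theta)\le\frac{\mathcal L_\mu(\theta)-\mathcal L^\star_\mu}{\operatorname{cap}(\mu)} .
$$

*The model $p_\theta$ is a limit point of samplers that follow explicit random walks on finer and finer grids. The walks depend only on $\mu$.*

*(ii) If $\kappa\operatorname{cap}(\mu)<1$, there are $\eta>0$ and $D_0$ with the following property. Whenever $D=\min_id_i\ge D_0$, there is a finitely supported law $q$ such that, for $p=\delta_0$ and $\hat{\mathbf x}_\theta=\bar{\mathbf x}^q$,*

$$
\mathrm{KL}(p_{\mathbf 0}\|q_{\mathbf 0})\ge\kappa\,\mathcal L_\mu(\theta)+\eta D .
$$

*In particular, $\kappa$ is not valid in these dimensions.*

The proof is in Appendix B. Part (ii) applies to every sampler that returns $q_{\mathbf 0}$ when given the exact denoiser of $q$. For such samplers, even an additive correction of size $o(D)$ cannot rescue a smaller constant.

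To recover the weighting of [1], let $\mu_i=\mathbb E\int\delta_{\gamma(u)}|\dot\gamma_i(u)|\,\mathrm du$ for a random monotone curve $\gamma$ joining the two corners. Every test function then has value 1 by the chain rule, so the capacity is 1. Their weights arise from $\gamma_i(u)=1-e^{-a_iu}$ with independent exponential $a_i$.

## 3 Training and inference

### 3.1 Timestep sampling and training

Two of the samplers in [1] partition the tokens into $n$ patches and give each patch one timestep. We allow the partition, and hence $n$, to have any distribution.

- **Patchwise sampling** draws the patch timesteps independently from $\mathcal U(0,1)$.
- **AsyncPatch sampling** draws $\bar t\sim\mathcal U(0,1)$ and sets $\delta=\min(\bar t,1-\bar t)$. It then draws the patch timesteps independently from $\mathcal U(\bar t-\delta,\bar t+\delta)$.

**Theorem 2 (Exact constants).** *Let*

$$
c_n=\frac n2\int_0^1\frac{w^{n-1}}{\max(w,1-w)}\,\mathrm dw .
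$$

*AsyncPatch sampling has capacity $\mathbb E[c_n]$, and patchwise sampling has capacity $\mathbb P(n=1)$. For both, and for every choice of token dimensions, $\kappa$ is valid if and only if $\kappa\operatorname{cap}(\rho)\ge1$.*

The proof is in Appendix C. We have $c_1=c_2=\log2$, $c_n>1/2$ and $c_n\to1/2$. The optimal AsyncPatch constant is therefore about $1.443$ for one or two patches, and stays below 2 at every resolution. In contrast, independent uniform timesteps on two or more patches admit no valid constant, although their distribution has full support on the patch cube.

These constants refer to the likelihood weight $\lambda$. Another weight $w(t_i)\lambda(t_i)$, such as the one in the experiments of [1], corresponds to $\mu_i=w(t_i)\rho$. Its capacity is at least $\operatorname{cap}(\rho)\inf w$.

Papa et al. identify the spread $\max_it_i-\min_it_i$ as a key design parameter. The next result, also proved in Appendix C, gives its exact cost.

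**Proposition 1 (Price of asynchrony).** *A timestep distribution with mean spread $\bar\Delta$ has $\operatorname{cap}(\rho)\le1-\bar\Delta$. For $N\ge2$, equality is possible for every $\bar\Delta\in[0,1]$.*

With $n$ patches, AsyncPatch has $\bar\Delta=\frac{n-1}{2(n+1)}$, so $1-\bar\Delta=\frac12+\frac1{n+1}$. Its capacity is thus within $1/(n+1)$ of the best possible at the same mean spread.

### 3.2 Inference-time sampling

**A two-segment sampler.** Let $\mathbf U$ have independent uniform entries, shared within patches, and let $B\sim\mathcal U(0,1)$ be independent of $\mathbf U$. Splitting on $\bar t<1/2$ shows that AsyncPatch sampling returns

$$
B\mathbf U\qquad\text{or}\qquad\mathbf 1-B(\mathbf 1-\mathbf U),\qquad\text{each with probability }\tfrac12 . \tag{3}
$$

These points lie on the path $\mathbf 1\to\mathbf U\to\mathbf 0$. For the sampler along this random path, Lemma 1 gives

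$$
\mathrm{KL}(p_{\mathbf 0}\|p_\theta)\le\sum_i\mathbb E\big[U_i\,\mathcal D_i(B\mathbf U)+(1-U_i)\,\mathcal D_i(\mathbf 1-B(\mathbf 1-\mathbf U))\big]\le2\,\mathcal E_\rho(\theta).
$$

The asymptotically optimal constant 2 therefore requires neither a flow computation nor a limit.

**Re-noising.** For general weightings, monotone paths are not enough. The following is proved in Appendix D.

**Proposition 2 (Re-noising is necessary).** *For two scalar tokens and $p=\delta_0$, there is a weighting of capacity 1 with the following property. For every $L$, some network has zero loss, yet every random path without upward moves gives $\mathrm{KL}(p_{\mathbf 0}\|p_\theta)\ge L$.*

## 4 Related Work

The closest work is that of Papa et al. [1]. From it we take the setting, the timestep samplers, and the idea of averaging path bounds over random walks on a grid. Our additions are the treatment of arbitrary weightings, the converse over all models, and the exact constants.

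**ELBOs with heterogeneous timesteps.** Sahoo et al. [4] write the multivariate ELBO as a line integral, and Song et al. [3] prove it along monotone grid paths. Diffusion Forcing [2] relates independent noise levels to an ELBO on a finite grid, up to a reweighting. This is compatible with Theorem 2, which allows only a scalar factor and uses continuous time. Yoo et al. [6] treat the variance path as a latent variable, and Oseledets [7] sketches an average over monotone multimodal paths. These bounds take their weights from the paths. For a single time variable, Kingma and Gao [8] interpret monotone weights through data augmentation, and Dupuis et al. [9] tighten the bound using regularity assumptions. Our optimality is distribution-free.

**Masked prediction.** Cai and Shi [10] show that a block masked-prediction objective controls the joint KL divergence for all distributions exactly when the full mask has positive probability. The work [11] relates masked log loss to the redundancy of joint coding. Ibinson, Linden and Winter [12] show that monotonicity is the only constraint on the relative entropies of marginals. Proposition 4 below is a Gaussian counterpart of that principle.

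**Re-noising and tools.** Re-noising is used in RePaint [13], in Restart sampling [14] and, token by token, in Diffusion ReRoll [15]. Our proofs use the max-flow min-cut theorem [16], whose continuous form was studied by Strang [17]. They also use the mismatched estimation identity [18] and the phase transition of the random energy model [19].

## 5 Conclusion

One number, the capacity, determines the best dimension-free likelihood guarantee of a joint diffusion loss. It separates AsyncPatch sampling from independent sampling and quantifies the cost of spatial flexibility.

The bounds concern the continuous-time samplers constructed here. They do not include solver error and do not cover an arbitrary prescribed schedule. The converse is a worst case over networks and data. For general weightings it uses large tokens, and the optimal constant at a fixed token dimension remains open outside the families of Theorem 2.

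## A Proof of Lemma 1

**Continuity.** For fixed $(\mathbf x,\boldsymbol\epsilon)$, the exact denoiser is the mean of the probability measure proportional to

$$
\exp\Big(-\tfrac12\sum_j\big\|\sqrt{r(t_j)}\,(\mathbf x_j-\mathbf x'_j)+\boldsymbol\epsilon_j\big\|^2\Big)\,p(\mathrm d\mathbf x').
$$

It is continuous in $\mathbf t$ by dominated convergence. Its squared norm is at most $\mathbb E[\|\mathbf x\|^2\mid\mathbf z_{\mathbf t}]$, a uniformly integrable family, so it is also continuous in $L^2$. The network output is continuous in $L^2$ because it has linear growth. Hence $\mathcal D_i$ is continuous.

**The reverse SDE.** Consider a move from $\mathbf b$ to $\mathbf a\le\mathbf b$. For $u\in[0,1]$, put

$$
\mathbf t(u)=\mathbf b+u(\mathbf a-\mathbf b),\qquad r_i(u)=r(t_i(u)),\qquad\beta_i=\sqrt{r_i(1+r_i)},\qquad\mathbf y_i=\beta_i\mathbf z_i .
$$

Under the forward process, $\mathbf y_i=r_i\mathbf x_i+\sqrt{r_i}\,\boldsymbol\epsilon_i$. The sampler freezes the tokens with $a_i=b_i$. For the others it solves

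$$
\mathrm d\mathbf y_i=\dot r_i\,\hat{\mathbf x}_{\theta,i}(\mathbf z,\mathbf t(u))\,\mathrm du+\sqrt{\dot r_i}\,\mathrm dW_i . \tag{4}
$$

In terms of $\mathbf z$, this is a Volterra equation with kernels $\dot r_i(v)/\beta_i(u)\le\dot r_i(v)/\sqrt{r_i(v)}$ for $v\le u$. These upper bounds have integral at most $2\sqrt S$. Given $\mathbf z(0)$, the forcing term has bounded second moments, so it is almost surely integrable against them. Picard iteration gives a unique solution with the same integrability, even if some $b_i=1$. Write its endpoint as $\Psi(\mathbf z(0),W)$.

**One downward move.** Define a reference process by starting from $\mathbf z_{\mathbf b}$ and replacing $\hat{\mathbf x}_{\theta,i}$ by $\mathbf x_i$ in (4). At time $u$ it is distributed as $\mathbf z_{\mathbf t(u)}$, jointly with $\mathbf x$. By the Gaussian likelihood formula, its current state is sufficient for $\mathbf x$ given its past.

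By the innovations theorem, it therefore solves (4) with $\bar{\mathbf x}^p$ in place of $\hat{\mathbf x}_\theta$, driven by a Brownian motion $W'$ of its own filtration. Equivalently, its endpoint is $\Psi(\mathbf z_{\mathbf b},\widetilde W)$, where

$$
\widetilde W_i=W_i'+\int_0^{\cdot}\sqrt{\dot r_i}\,(\bar{\mathbf x}_i^p-\hat{\mathbf x}_{\theta,i})\,\mathrm du .
$$

For an adapted drift $v$, the law of $W'+\int_0^\cdot v$ has divergence at most $\frac12\mathbb E\int\|v\|^2$ from Wiener measure [20, Proposition 1]. Apply this conditionally on $\mathbf z_{\mathbf b}$. If the sampler enters the move with law $\nu$ and leaves with law $\nu'$, the chain rule and data processing give

$$
\mathrm{KL}(p_{\mathbf a}\|\nu')\le\mathrm{KL}(p_{\mathbf b}\|\nu)+\sum_i\int\mathcal D_i\,|\mathrm dt_i| .
$$

**The whole path.** On an upward move, the forward kernel carries the true marginal to the next true marginal. By data processing, the divergence does not increase. The initial divergence is zero, so summing over the moves proves the bound. Random paths follow by convexity of KL. $\square$

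## B Proof of Theorem 1

We first outline the argument. In B.1 we turn $\mu$ into capacities on a grid so that every finite cut comes from a test function. A maximum flow then defines a random walk, and B.2 passes to the limit. For the converse, B.3 turns a valid bound into a linear inequality for the KL divergence as a function of the noise levels. In B.4 we show that this inequality must then hold for every smooth monotone function. We conclude in B.5.

### B.1 Discrete grid, flows and random walks

Fix $K\ge1$ and identify $\mathbf k\in\{0,\dots,K\}^N$ with the time $\mathbf k/K$. Let $b_{K,k}(t)=\binom Kkt^k(1-t)^{K-k}$. For $k_i<K$, put

$$
\phi_{\mathbf k,i}(\mathbf t)=b_{K-1,k_i}(t_i)\prod_{j\ne i}b_{K,k_j}(t_j),\qquad\omega_{\mathbf k,i}=K\int\phi_{\mathbf k,i}\,\mathrm d\mu_i .
$$

Give the downward arc $\mathbf k+\mathbf e_i\to\mathbf k$ capacity $\omega_{\mathbf k,i}$, and give the opposite arc infinite capacity. The source is $K\mathbf 1$ and the sink is $\mathbf 0$.

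A cut has finite capacity exactly when its source side $U$ is closed upwards. For such a cut, consider the Bernstein polynomial $f_U(\mathbf t)=\sum_{\mathbf k\in U}\prod_jb_{K,k_j}(t_j)$. It satisfies $f_U(\mathbf 0)=0$, $f_U(\mathbf 1)=1$ and

$$
\partial_if_U=K\sum_{\mathbf k:\,k_i<K}\big(1_U(\mathbf k+\mathbf e_i)-1_U(\mathbf k)\big)\,\phi_{\mathbf k,i}\ \ge0 .
$$

So $f_U$ is a test function, and the cut has capacity $\sum_i\int\partial_if_U\,\mathrm d\mu_i\ge\operatorname{cap}(\mu)$.

In a finite network, the maximum flow value equals the minimum cut capacity [16]. Take a maximum flow, cancel its directed cycles, and divide by its value. This gives an acyclic unit flow $J$ with

$$
J(\mathbf k+\mathbf e_i\to\mathbf k)\le\omega_{\mathbf k,i}/\operatorname{cap}(\mu). \tag{5}
$$

Start a walk at the source, with transition probabilities

$$
\mathbb P(\mathbf k\to\mathbf k')=\frac{J(\mathbf k\to\mathbf k')}{\sum_{\mathbf k''}J(\mathbf k\to\mathbf k'')} .
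$$

By acyclicity and flow conservation, it ends at the sink. By induction along a topological order, it uses each arc with probability equal to the flow on that arc.

### B.2 The continuous limit

Let $p^K_\theta$ be the output law of the sampler along this walk. Lemma 1 and (5) give

$$
\mathrm{KL}(p_{\mathbf 0}\|p_\theta^K)\le\frac1{\operatorname{cap}(\mu)}\sum_i\int\bigg[\sum_{\mathbf k:\,k_i<K}\phi_{\mathbf k,i}(\mathbf t)\int_0^1\mathcal D_i\Big(\frac{\mathbf k+u\mathbf e_i}K\Big)\mathrm du\bigg]\mathrm d\mu_i(\mathbf t). \tag{6}
$$

The bracket equals $\mathbb E\,\mathcal D_i(\mathbf T)$ for a random point $\mathbf T$ of the cube. The binomial variance formula gives $\mathbb E\|\mathbf T-\mathbf t\|^2\le N/K$. Since $\mathcal D_i$ is uniformly continuous, the bracket converges to $\mathcal D_i(\mathbf t)$ uniformly. The right side of (6) therefore tends to $\mathcal E_\mu(\theta)/\operatorname{cap}(\mu)$.

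Take any weak limit point of $(p_\theta^K)_K$ on the one-point compactification of the state space. Define $p_\theta$ by moving any mass at infinity to the origin. This construction does not involve $p$. Lower semicontinuity of KL and data processing prove part (i). $\square$

**Remark (Other endpoints).** If $r(1)>0$, the same proof adds the prior term $\mathrm{KL}(p_{\mathbf 1}\|\mathcal N(0,I))$ to the bound. This covers the truncated cube $[\varepsilon,1-\varepsilon]^N$ on which the proof in [1] is carried out.

If instead $r(0)=\infty$, suppose that our regularity assumptions hold on each $[\delta,1]^N$. Suppose also that the $\mathcal D_i$ are bounded and that the $\mu_i$ are carried by $(0,1]^N$. Place the same grid affinely on $[1/K,1]^N$. The bracket then converges pointwise and boundedly, and $p_{\mathbf 1/K}\to p$ weakly. Joint lower semicontinuity gives $\mathrm{KL}(p\|p_\theta)\le\mathcal E_\mu(\theta)/\operatorname{cap}(\mu)$ for the clean data.

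### B.3 Divergence profiles

Let $p,q$ be finitely supported. Then $\bar{\mathbf x}^q$ is a softmax average of finitely many points, and is a network. For $\mathbf s\in[0,\infty)^N$, let $F_{p,q}(\mathbf s)$ be the KL divergence between the laws of the observation $(\sqrt{s_i}\,\mathbf x_i+\boldsymbol\epsilon_i)_i$ under $p$ and under $q$. We use two identities.

The first is the mismatched estimation identity [18], with the denoisers evaluated at this observation:

$$
F_{p,q}(\mathbf 0)=0,\qquad\partial_iF_{p,q}=\tfrac12\,\mathbb E_p\|\bar{\mathbf x}^p_i-\bar{\mathbf x}_i^q\|^2 . \tag{7}
$$

Indeed, when only $s_i$ increases, the two reference processes of Appendix A have bounded drifts $\bar{\mathbf x}_i^p$ and $\bar{\mathbf x}^q_i$ in the time $s_i$. Girsanov's theorem computes their path divergence exactly, and by sufficiency this equals the divergence of their endpoints. The derivative in (7) is continuous by the argument of Appendix A, so $F_{p,q}$ is $C^1$.

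For the second, note that two independent observations at levels $\mathbf h$ and $\mathbf s$ have a sufficient statistic that is one observation at level $\mathbf h+\mathbf s$. The chain rule gives

$$
F_{p,q}(\mathbf s+\mathbf h)=F_{p,q}(\mathbf h)+\mathbb E_o\,F_{p^o,q^o}(\mathbf s). \tag{8}
$$

Here $o$ is the observation at level $\mathbf h$, drawn under $p$, and $p^o,q^o$ are the two posteriors.

Fix $\kappa$ and define a continuous linear functional on $C^1([0,S]^N)$ by

$$
\mathcal A(G)=\kappa\sum_i\int|r'(t_i)|\,\partial_iG(\mathbf r(\mathbf t))\,\mathrm d\mu_i(\mathbf t)-G(S\mathbf 1)+G(\mathbf 0),
$$

where $\mathbf r(\mathbf t)=(r(t_i))_i$. By (7), for data $p$ and the network $\hat{\mathbf x}_\theta=\bar{\mathbf x}^q$,

$$
\mathcal A(F_{p,q})=\kappa\,\mathcal E_\mu(\theta)-\mathrm{KL}(p_{\mathbf 0}\|q_{\mathbf 0}). \tag{9}
$$

If $\kappa$ is valid, applying (1) with data $q$ forces $p_\theta=q_{\mathbf 0}$ for this network. Hence

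$$
\kappa\text{ valid}\quad\Longrightarrow\quad\mathcal A(F_{p,q})\ge0\ \text{ for all finitely supported }p,q\text{ in the same dimensions.} \tag{10}
$$

Since $\mu$ may be singular, we must smooth before taking pointwise limits. For a smooth probability density $\varphi$ with compact support in $(0,1)^N$, put $G^\varphi(\mathbf s)=\int G(\mathbf s+\mathbf h)\varphi(\mathbf h)\,\mathrm d\mathbf h$. Let $\mathcal G$ be the set of bounded measurable $G$ on $[0,S+1]^N$ such that $\mathcal A(G^\varphi)\ge0$ for every such $\varphi$.

**Proposition 3 (Smoothing).** *The set $\mathcal G$ is a convex cone that contains all constants and is closed under bounded almost-everywhere convergence. Its $C^1$ members satisfy $\mathcal A(G)\ge0$. Moreover, suppose that $\mathcal A(F_{p,q})\ge0$ on a family of pairs closed under $(p,q)\mapsto(p^o,q^o)$. Then all these $F_{p,q}$ belong to $\mathcal G$.*

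*Proof.* The functional $\mathcal A$ is linear and vanishes on constants. Derivatives of $G^\varphi$ can be placed on $\varphi$, so $L^1$ convergence of $G$ implies $C^1$ convergence of $G^\varphi$. If $G$ is $C^1$, then $G^\varphi\to G$ in $C^1$ as the support of $\varphi$ shrinks to the origin.

For the last claim, (8) gives $\mathcal A(F_{p,q}(\cdot+\mathbf h))=\mathbb E_o\,\mathcal A(F_{p^o,q^o})\ge0$. The exchange is justified because the posteriors have fixed finite supports, so (7) is bounded uniformly in $o$. Now integrate against $\varphi$. $\square$

### B.4 Realizing every monotone function

**Proposition 4 (Realization).** *Suppose that $\mathcal A(F_{\delta_0,q})\ge0$ for every $D$ and every finitely supported $q$ on $(\mathbb R^D)^N$. Then $\mathcal G$ contains the restriction of every continuous, coordinatewise nondecreasing function $G$ on $[0,\infty)^N$.*

*Proof.* These pairs are closed under conditioning, so their profiles belong to $\mathcal G$.

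**Step 1: A threshold for one token.** For independent standard Gaussians $\xi_j$ and $v\ge0$, let

$$
\Lambda(v)=\frac1D\sum_{j=1}^DX_j,\qquad X_j=\exp\big(\sqrt{2v\log D}\,\xi_j-v\log D\big).
$$

Then $\mathbb EX_j^c=D^{vc(c-1)}$. If $v>1$, choose $c\in(1/v,1)$. Subadditivity gives

$$
\mathbb E\Lambda^c\le D^{(c-1)(vc-1)}\to0 .
$$

If $v<1$, choose $c\in(1,2]$ with $vc<1$. Independent centered variables satisfy $\mathbb E|\sum_jY_j|^c\le2\sum_j\mathbb E|Y_j|^c$ [21]. Since $\mathbb E|X_j-1|^c\le2\,\mathbb EX_j^c$,

$$
\mathbb E|\Lambda-1|^c\le4D^{(c-1)(vc-1)}\to0 .
$$

Thus, for $v\neq1$, $\Lambda(v)\to1\{v<1\}$ in probability as $D\to\infty$.

**Step 2: A mixture of thresholds.** Fix $A>0$ and an integer $k\ge1$. Let $\Gamma=\{1/k,2/k,\dots\}^N\cap[0,S+2]^N$. Define probabilities

$$
w_{\mathbf a}=e^{-AG(\mathbf a)}/Z\quad(\mathbf a\in\Gamma),\qquad w_*=e^{-AG((S+2)\mathbf 1)}/Z,
$$

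where $Z$ normalizes their sum.

Under $q$, set $\mathbf x=0$ with probability $w_*$. With probability $w_{\mathbf a}$, let each $\mathbf x_i$ be an independent, uniformly chosen basis vector of $\mathbb R^D$, multiplied by $\sqrt{2\log D/a_i}$. The Gaussian likelihood ratio gives

$$
F_{\delta_0,q}(\mathbf s)=-\mathbb E\log\Big(w_*+\sum_{\mathbf a\in\Gamma}w_{\mathbf a}\prod_i\Lambda_i(s_i/a_i)\Big),
$$

where the $\Lambda_i$ are independent copies of $\Lambda$.

The argument of the logarithm is at least $w_*$ and has mean 1. The logarithms are therefore uniformly integrable, and $0\le F_{\delta_0,q}\le-\log w_*$. By Step 1, for almost every $\mathbf s$,

$$
F_{\delta_0,q}(\mathbf s)\longrightarrow-\log\Big(w_*+\sum_{\mathbf a>\mathbf s}w_{\mathbf a}\Big)\qquad(D\to\infty),
$$

where $\mathbf a>\mathbf s$ means strict inequality in every coordinate. This limit belongs to $\mathcal G$.

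**Step 3: Two further limits.** For $\mathbf s\in[0,S+1]^N$, some $\mathbf a\in\Gamma$ satisfies $s_i<a_i\le s_i+1/k$ for all $i$. Subtract $\log Z$ from the limit in Step 2, divide by $A$, and let $A\to\infty$. The result converges uniformly to $\min_{\mathbf a\in\Gamma,\,\mathbf a>\mathbf s}G(\mathbf a)$. By monotonicity and continuity, this converges uniformly to $G(\mathbf s)$ as $k\to\infty$. Proposition 3 gives $G\in\mathcal G$. $\square$

### B.5 Concluding the proof of Theorem 1

Assume the hypothesis of Proposition 4. We show that $\kappa\operatorname{cap}(\mu)\ge1$.

Let $f$ be a test function. Take a continuous $\chi:[0,1]\to[0,1]$ with compact support in $(0,1)$, and put $\tau(t)=\int_0^t\chi$. Define $g(r(t))=\tau(t)$, and $g=0$ on $[S,\infty)$. Since $r'<0$ on the support of $\chi$, the function $g$ is $C^1$ and nonincreasing.

Hence $G(\mathbf s)=-f(g(s_1),\dots,g(s_N))$ is $C^1$ and nondecreasing. Propositions 3 and 4 give

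$$
0\le\mathcal A(G)=\kappa\sum_i\int\chi(t_i)\,\partial_if\big(\tau(t_1),\dots,\tau(t_N)\big)\,\mathrm d\mu_i-f(\tau(1)\mathbf 1).
$$

Bound $\chi(t_i)$ by 1, and let $\chi$ increase to 1 on $(0,1)$. Then $\tau$ tends uniformly to the identity, so $\kappa\sum_i\int\partial_if\,\mathrm d\mu_i\ge1$. Taking the infimum over $f$ proves the claim.

Consequently, if $\kappa\operatorname{cap}(\mu)<1$, then $\mathcal A(F_{\delta_0,q})=-\delta<0$ for some $q$ with some token dimension $D_0$. For $D\ge D_0$, concatenate $\lfloor D/D_0\rfloor$ independent copies of $q$ token by token, and pad with zeros. Profiles add under this operation, so the new value of $\mathcal A$ is at most $-\delta D/(2D_0)$.

For $p=\delta_0$ we have $\mathcal E_\mu=\mathcal L_\mu$. Equation (9) therefore gives the inequality in (ii) with $\eta=\delta/(2D_0)$, and (10) shows that $\kappa$ is not valid. $\square$

## C Timestep sampling during training

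Throughout, $\mu=\rho$. We write $M=\max_it_i$, $m=\min_it_i$ and $\Delta=M-m$.

### C.1 A converse in every dimension

**Proposition 5 (The noisiest token).** *Suppose that $M$ has a density $h$ that is continuous on $(0,1)$. If $\kappa$ is valid for some choice of token dimensions, then $\kappa h\ge1$ on $(0,1)$.*

*Proof.* By (10) and Proposition 3, every profile in these dimensions belongs to $\mathcal G$. Fix $a\in(0,S)$, and for large $R$ put $\varepsilon=e^{-aR^2/2}\le1/4$. Let $\nu$ be uniform on the points $R\mathbf v_1,\dots,R\mathbf v_N$, where $\mathbf v_i$ is a unit vector supported in token $i$. Take

$$
p=\varepsilon\delta_0+(1-\varepsilon)\nu,\qquad q=2\varepsilon\delta_0+(1-2\varepsilon)\nu .
$$

Let $\Phi(u,v)=u\log(u/v)-u+v$. Writing both observation densities relative to pure noise gives

$$
\frac{F_{p,q}(\mathbf s)}\varepsilon=\mathbb E\,\Phi\big(1+(1-\varepsilon)V,\ 2+(1-2\varepsilon)V\big),\qquad V=\frac1N\sum_ie^{R\sqrt{s_i}\,\xi_i+(a-s_i)R^2/2},
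$$

with independent standard Gaussians $\xi_i$.

Since $0\le\Phi(u,v)\le(u-v)^2/v$, the integrand is at most $(2+V/2)^{-1}+2\varepsilon^2V$. The first term is bounded and the second has mean $2\varepsilon$. As $R\to\infty$, almost surely $V\to0$ if $\min_is_i>a$, and $V\to\infty$ if $\min_is_i<a$. Hence

$$
F_{p,q}/\varepsilon\longrightarrow(1-\log2)\,1\{\min_is_i>a\}
$$

boundedly and almost everywhere. These indicators therefore belong to $\mathcal G$.

Let $\psi\ge0$ be continuous with compact support in $(0,1)$. Define $g(r(t))=\int_t^1\psi$, extended as a constant beyond $S$. The function $G(\mathbf s)=g(\min_is_i)$ is a uniform limit of nonnegative combinations of the indicators, so $G\in\mathcal G$. Moreover,

$$
\partial_iG^\varphi(\mathbf s)=\int g'(s_i+h_i)\,1\{i=\arg\min_j(s_j+h_j)\}\,\varphi(\mathbf h)\,\mathrm d\mathbf h .
$$

Fix $\mathbf t$ and shrink the support of $\varphi$ to the origin. Eventually only indices with $t_i=M$ contribute at $\mathbf s=\mathbf r(\mathbf t)$. Thus $\sum_i|r'(t_i)|\,\partial_iG^\varphi(\mathbf r(\mathbf t))\to\psi(M)$, pointwise and boundedly.

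Passing to the limit in $\mathcal A(G^\varphi)\ge0$ gives $\kappa\int\psi h\ge\int\psi$. Since $\psi$ is arbitrary, the claim follows. $\square$

### C.2 The minimum cut of AsyncPatch sampling

Let $\rho_n$ be the law of the $n$ patch timesteps. By (3), given $\max_iU_i=w$, the variable $M$ is uniform on $[0,w]$ or on $[w,1]$, with equal probability. Its density is therefore

$$
h_n(a)=\frac n2\bigg[\int_a^1w^{n-2}\,\mathrm dw+\int_0^a\frac{w^{n-1}}{1-w}\,\mathrm dw\bigg].
$$

Since $h_n'(a)=\frac n2a^{n-1}\big(\frac1{1-a}-\frac1a\big)$, its minimum is $h_n(1/2)=c_n$. We now show that no cut is cheaper than $\{M=1/2\}$.

**Proposition 6 (Minimum cut).** *Every test function on $[0,1]^n$ satisfies $\int\sum_i\partial_if\,\mathrm d\rho_n\ge c_n$.*

*Proof.* For $n=1$ this follows from $h_1\ge c_1$, so let $n\ge2$. By mixing $f$ with a vanishing multiple of $\frac1n\sum_it_i$, we may assume that all $\partial_if>0$.

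**Step 1: Reduction to two variables.** Put $\zeta(v)=v^{1-n}-1$. Integrating out $B$ in (3) shows that $\rho_n$ has density

$$
\frac{\zeta(M)+\zeta(1-m)}{2(n-1)} .
$$

Under Lebesgue measure, $(M,\Delta)$ has density $n(n-1)\Delta^{n-2}$ on $0<\Delta<M<1$, and it is independent of $\boldsymbol\vartheta=(\mathbf t-m\mathbf 1)/\Delta$. The density of $\rho_n$ depends only on $(M,\Delta)$. So the independence persists under $\rho_n$, and $(M,\Delta)$ has density

$$
g(M,\Delta)=\frac n2\,\Delta^{n-2}\big[\zeta(M)+\zeta(1+\Delta-M)\big].
$$

Define $H(m,M)=\mathbb E_{\boldsymbol\vartheta}\,f\big(m(\mathbf 1-\boldsymbol\vartheta)+M\boldsymbol\vartheta\big)$. It is strictly increasing in each argument, with $H(0,0)=0$ and $H(1,1)=1$. By the chain rule,

$$
\int\sum_i\partial_if\,\mathrm d\rho_n=\int_0^1\!\!\int_\Delta^1g(M,\Delta)\,\frac{\mathrm d}{\mathrm dM}H(M-\Delta,M)\,\mathrm dM\,\mathrm d\Delta .
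$$

**Step 2: Level curves.** Substitute $y=H(M-\Delta,M)$, with inverse $M_y(\Delta)$. The integral becomes

$$
\int_0^1\!\!\int_{I_y}g(M_y(\Delta),\Delta)\,\mathrm d\Delta\,\mathrm dy,\qquad I_y=\{\Delta\in(0,1):H(0,\Delta)<y<H(1-\Delta,1)\}. \tag{11}
$$

Apart from one value of $y$, there are two cases.

- If $y<H(0,1)$, choose $a$ with $H(0,a)=y$. Then $I_y=(0,a)$. Also $M_y(\Delta)\le a$, because $H(a-\Delta,a)\ge y$.
- If $y>H(0,1)$, choose $a$ with $H(1-a,1)=y$. Again $I_y=(0,a)$. Also $1+\Delta-M_y(\Delta)\le a$, because $H(1-a,1-a+\Delta)\le y$.

The function $g(\cdot,\Delta)$ is convex and symmetric about $(1+\Delta)/2$. In both cases, the inner integral in (11) is therefore at least

$$
\Theta(a)=\int_0^ag\Big(\min\Big\{a,\frac{1+\Delta}2\Big\},\Delta\Big)\,\mathrm d\Delta .
$$

**Step 3: Minimizing over $a$.** For $a\le1/2$, $\Theta(a)$ is the marginal density of $M$, so $\Theta(a)=h_n(a)\ge c_n$. For $a>1/2$, put $b=(2a-1)/a$, which satisfies $0<b\le a$. Differentiating gives

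$$
\Theta'(a)=g(a,a)+\int_{2a-1}^a\partial_Mg(a,\Delta)\,\mathrm d\Delta,
$$

$$
\partial_Mg(a,\Delta)=\frac{n(n-1)}2\,\Delta^{n-2}\big[(1+\Delta-a)^{-n}-a^{-n}\big].
$$

An antiderivative of $(n-1)\Delta^{n-2}(1+\Delta-a)^{-n}$ is $\frac1{1-a}\big(\frac\Delta{1+\Delta-a}\big)^{n-1}$. Hence

$$
\frac2n\,\Theta'(a)=\frac{1-a^{n-1}}a+\frac{a^{n-1}-b^{n-1}}{1-a}-\frac{1-b^{n-1}}a=(a^{n-1}-b^{n-1})\Big(\frac1{1-a}-\frac1a\Big)\ge0 .
$$

Thus $\Theta\ge\Theta(1/2)=c_n$ on $(0,1)$, and (11) is at least $c_n$. $\square$

### C.3 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Restricting a test function to timesteps that are constant on patches gives a test function on $[0,1]^n$, with the same sum of partial derivatives.

For AsyncPatch sampling, put $c=\mathbb E[c_n]$. Averaging Proposition 6 over partitions gives $\operatorname{cap}(\rho)\ge c$. The density of $M$ is $\mathbb E[h_n]$, whose value at $1/2$ is $c$.

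For patchwise sampling, put $c=\mathbb P(n=1)$. The draws with $n=1$ are uniform on the diagonal, so they contribute exactly $c$ for every test function. Hence $\operatorname{cap}(\rho)\ge c$. The density of $M$ is $\mathbb E[na^{n-1}]$, which tends to $c$ as $a\to0$.

In both cases, Proposition 5 shows that a valid $\kappa$ satisfies $\kappa c\ge1$, whatever the token dimensions. Conversely, Theorem 1(i) makes every such $\kappa$ valid. Finally, $\operatorname{cap}(\rho)>c$ would make $\kappa=1/\operatorname{cap}(\rho)$ valid with $\kappa c<1$. Hence $\operatorname{cap}(\rho)=c$. $\square$

*Proof of Proposition 1.* Let $Q_\beta(\mathbf t)=\beta^{-1}\log\big(N^{-1}\sum_ie^{\beta t_i}\big)$. It takes values in $[0,1]$, and its partial derivatives are nonnegative with sum 1. Therefore

$$
f=\tfrac12\big[1-(1-Q_\beta)^2+Q_{-\beta}^2\big]
$$

is a test function, with $\sum_i\partial_if=1-Q_\beta+Q_{-\beta}$. As $\beta\to\infty$, this sum tends uniformly to $1-\Delta$, which proves the bound.

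For equality, use a nonconstant vertex of the cube with probability $\bar\Delta$, and a uniform point of the diagonal otherwise. The mean spread is $\bar\Delta$, and the diagonal alone contributes $1-\bar\Delta$ for every test function. $\square$

## D Proof of Proposition 2

Consider the path

$$
(1,1)\to(\tfrac13,\tfrac13)\to(\tfrac23,\tfrac13)\to(0,0).
$$

Its two downward segments $\Sigma_1,\Sigma_2$ are disjoint, at some distance $\delta>0$. Let $\mu_i$ be the measure $|\mathrm dt_i|$ on $\Sigma=\Sigma_1\cup\Sigma_2$. A test function has value $1+f(\frac23,\frac13)-f(\frac13,\frac13)\ge1$, with equality for $f=t_2$. So the capacity is 1.

For $p=\delta_0$, the network $\hat{\mathbf x}_{\theta,i}=A\operatorname{dist}(\mathbf t,\Sigma)$ has zero loss for every $A>0$.

A monotone path traces a continuous curve from $\Sigma_1$ to $\Sigma_2$. It contains an arc on which the distance to $\Sigma_1$ passes from $\delta/3$ to $2\delta/3$ and stays between these values. On this arc, $\operatorname{dist}(\mathbf t,\Sigma)\ge\delta/3$, and some coordinate decreases by at least $\delta/6$. Put

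$$
c=\frac\delta3\,\min_{0\le t\le1-\delta/6}\big(r(t)-r(t+\delta/6)\big)>0 .
$$

By (4), the output statistic $Y=y_1+y_2$ is Gaussian given the path, with variance $2S$ and mean at least $Ac$. Under $p_{\mathbf 0}$ it has mean zero. For any mixture of monotone paths and any $u>0$, the variational formula for KL gives

$$
\mathrm{KL}(p_{\mathbf 0}\|p_\theta)\ge\mathbb E_{p_{\mathbf 0}}[-uY]-\log\mathbb E_{p_\theta}[e^{-uY}]\ge uAc-u^2S .
$$

Choosing $u=Ac/(2S)$ gives the lower bound $A^2c^2/(4S)$, which is unbounded in $A$. $\square$
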